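\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1.}}

\title{The minimax rate for eliciting a Von Neumann--Morgenstern utility
from a fixed questionnaire with response error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an increasing, concave, $L$-Lipschitz utility function
$u$ on $[0,\bar b]$ from $K$ lottery comparisons that are fixed in advance and
answered with Gumbel errors of unknown scale $\sigma\ge1/\bar c$. Chen and Liu
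bounded the Kolmogorov error of the maximum likelihood estimator (MLE) of
$u/\sigma$. Their bound is at best of order
$e^{\bar c}(\bar cL\bar b)^{1/2}K^{-1/4}$. With $\Lambda=\log(1+L\bar b)$ and
$t=\log(1/\delta)$, we prove that the smallest error attainable with confidence
$1-\delta$, over all questionnaires and estimators, is
\[
(\bar c\Lambda t/K)^{1/3}+\bar c\,(t/K)^{1/2}
\]
up to universal constants, whenever $K\ge\Lambda^3t$. The unmodified MLE attains
this order on an explicit questionnaire once $K/t$ exceeds a fixed power of
$\bar c\Lambda$. A two-step estimator attains it in the whole range. We also
strengthen the error bound of the MLE under arbitrary questionnaires. The main
tool is a uniform stability bound for concave estimates that loses no logarithm
of $K$.
\end{abstract}

\section{Introduction}

Choices between pairs of lotteries are a standard source of information about the
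risk attitude of a decision-maker (DM). The answers are not fully consistent, so
it is usual to add a random error to the Von Neumann--Morgenstern (VNM) expected
utility of each lottery \cite{HO}. When no parametric form is credible, the
utility function can be estimated under shape restrictions alone \cite{Mat}. Chen
and Liu \cite{CL} combine these two ideas. They reduce maximum likelihood
estimation over increasing, concave and Lipschitz utilities to a convex program,
and their main theorem bounds the error of the resulting estimator (MLE) in the
Kolmogorov distance. They do not show whether the bound is sharp.

One line of subsequent work treats adaptive questionnaires without response error
\cite{CLX,WLX}. Another treats logit models with finitely many parameters. Li and
Xu \cite{LX} give minimax lower bounds and nearly matching bounds for the
unconstrained MLE, in a model that includes piecewise linear utilities with given
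breakpoints. Yang and Ma \cite{YM} give entrywise bounds on general comparison
graphs, with a factor exponential in the range of the scores. Applied to a grid of
sure outcomes, their bound gives the rate $K^{-1/3}$ up to logarithmic factors,
where $K$ is the number of queries.

The closest non-parametric results concern direct noisy evaluations of a concave
function. For a Lipschitz function, D\"umbgen, Freitag and Jongbloed \cite{DFJ}
obtain the uniform rate $(\log K/K)^{1/3}$ for least squares on interior
subintervals. Simchowitz et al.\ \cite{SJSG} show that passive sampling cannot
beat $K^{-1/3}$, while adaptive sampling can. The exponent $1/3$ is therefore
expected. These results do not decide whether the logarithm is needed. Nor do they
show how the error from binary choices depends on the noise scale and the
Lipschitz modulus.

This paper answers both questions in the model of \cite{CL}. In the notation of
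Section~\ref{sec:model}, the contributions are the following.
\begin{itemize}
\item We determine the minimax Kolmogorov error over fixed questionnaires,
\[
\mathcal R(K,\delta)\asymp
\Big(\frac{\bar c\,\log(1+L\bar b)\log(1/\delta)}{K}\Big)^{1/3}
+\bar c\,\Big(\frac{\log(1/\delta)}{K}\Big)^{1/2},
\]
for $K\ge\log^3(1+L\bar b)\log(1/\delta)$, with universal constants
(Theorem~\ref{thm:main}).
\item We bound the Kolmogorov error of the MLE of \cite{CL} on the whole interval,
with no factor $\log K$ (Theorem~\ref{thm:mle}). For large $K$ it attains the
minimax order in all parameters (Corollary~\ref{cor}).
\item For every questionnaire, we prove a bound for the MLE that implies the main
theorem of \cite{CL} up to a universal constant. It gives the rate $K^{-2/5}$ in
the information seminorm for any number of breakpoints (Theorem~\ref{thm:all}).
\end{itemize}

Section~\ref{sec:model} describes the model and the earlier bound.
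Section~\ref{sec:mle} analyzes the MLE. Section~\ref{sec:minimax} derives the
minimax rate and discusses its implications. Section~\ref{sec:end} lists what
remains open.

\section{VNM utility elicitation with response error}\label{sec:model}

\subsection{Choice probabilities and the MLE}

Let $\U_c$ be the set of nondecreasing, concave, $L$-Lipschitz functions $u$ on
$[0,\bar b]$ with $u(0)=0$ and $u(\bar b)=1$. The DM has a utility $u^*\in\U_c$
and an error scale $\sigma^*\ge1/\bar c$. As in \cite{CL}, the target is the
\emph{adjusted utility} $f^*=\gamma^*u^*$, where $\gamma^*=1/\sigma^*$. It belongs
to the convex set
\[
\F:=\{\gamma u:\ 0\le\gamma\le\bar c,\ u\in\U_c\}.
\]
The loss is the Kolmogorov distance
$\|f-f^*\|_\infty=\sup_{y\in[0,\bar b]}|f(y)-f^*(y)|$.

A \emph{questionnaire} $D$ is a list of $K$ pairs $(W_k,Y_k)$ of finitely
supported lotteries on $[0,\bar b]$, chosen before any answer is seen. Its
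breakpoints $0=y_0<\dots<y_N=\bar b$ are the two endpoints and all outcomes of the
lotteries. (Our $N$ is $N-1$ in \cite{CL}.) For a function $v$ we write
$v_j=v(y_j)$ and
\[
\langle p^k,v\rangle:=\sum_{j=0}^Np^k_jv_j,\qquad
p_j^k:=\Prob[W_k=y_j]-\Prob[Y_k=y_j].
\]
Put $B_k=1$ if $W_k$ is chosen and $B_k=0$ otherwise, and let
$\psi(x)=1/(1+e^{-x})$. Independent Gumbel errors lead to the following model.

\begin{assumption}\label{as}
The $B_k$ are independent, and $\Prob[B_k=1]=\psi(\langle p^k,f^*\rangle)$.
Moreover, $L\bar b\ge2$, $\bar c\ge1$, and the confidence parameter satisfies
$0<\delta\le1/8$.
\end{assumption}

Assumption~\ref{as} is in force throughout. Some restriction on $L\bar b$ is
needed for lower bounds, since $\U_c$ is a singleton when $L\bar b=1$. We set
\[
t:=\log(1/\delta),\qquad \tau(y):=\log(1+Ly),\qquad
\Lambda:=\tau(\bar b)>1,\qquad A:=\bar c\Lambda .
\]
Every $u\in\U_c$ satisfies $u'(y)\le L$ and $yu'(y)\le1$ almost everywhere. Hence
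$u'\le2\tau'$, that is,
\begin{equation}\label{eq:tau}
0\le u(y)-u(x)\le2(\tau(y)-\tau(x)),\qquad 0\le x\le y\le\bar b .
\end{equation}
The \emph{logarithmic grid} of size $N$ is given by $\tau(y_j)=j\Lambda/N$.

Let $\U_N$ consist of the members of $\U_c$ that are affine between consecutive
breakpoints. Linear interpolation preserves $\F$ and does not change the
likelihood. The MLE $\hat f$ is any maximizer of the likelihood over $\F$ of the
form $\hat\gamma\hat u$ with $\hat u\in\U_N$. This is the function
$\hat u_{\rm MLE}/\hat\sigma_{\rm MLE}$ of \cite[Theorem~1]{CL}.

Let $\Sigma_D=(K^{-1}\sum_kp^k_ip^k_j)_{1\le i,j\le N}$ be the information matrix,
with rank $R_D$ and smallest eigenvalue $\bar\lambda$. Define
\[
\|v\|_D^2:=\frac1K\sum_{k=1}^K\langle p^k,v\rangle^2,\qquad
\omega_D:=\min_k\min_{f\in\F}\psi'(\langle p^k,f\rangle)\ge\psi'(\bar c).
\]
Put $\zeta_k=B_k-\E B_k$ and $\hat d=\hat f-f^*$. By first-order optimality and
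the mean value theorem, there are random $\omega_k\in[\omega_D,1/4]$ such that
\begin{equation}\label{eq:foc}
\sum_{k=1}^K\big(\omega_k\langle p^k,\hat d\rangle-\zeta_k\big)
\langle p^k,f-\hat f\rangle\ge0\qquad\text{for all }f\in\F .
\end{equation}
By Hoeffding's lemma, the linear process $X(v):=\sum_k\zeta_k\langle p^k,v\rangle$
satisfies
\begin{equation}\label{eq:subg}
\E\exp X(v)\le\exp(K\|v\|_D^2/8).
\end{equation}

\subsection{The existing error bound}

Let $\mu_N=\max_j(y_j-y_{j-1})$, $\omega=1/(2+2e^{2\bar c})$ and
$\chi=(R_D+2\sqrt{R_Dt}+2t)/(\omega^2K)$. Theorem~3 of \cite{CL} states that, for
each $\lambda>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\|\hat f-f^*\|_\infty\le L\bar c\mu_N+
\frac{\sqrt\chi+\sqrt{\chi+\lambda\bar c^2N}}{\sqrt{\bar\lambda+\lambda}} .
\end{equation}

\begin{remark}\label{rem:old}
The square of the fraction in \eqref{eq:old} is at least
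$\min\{\chi/\bar\lambda,\bar c^2\}$. Since $\|p^k\|_2^2\le2$, the trace of
$\Sigma_D$ is at most $2$, so $\bar\lambda\le2/N$. Also $\mu_N\ge\bar b/N$, and
$R_D=N$ if $\bar\lambda>0$. Thus, for every questionnaire and every $\lambda$, the
right side of \eqref{eq:old} is at least
\begin{equation}\label{eq:oldlow}
\min\Big\{\bar c,\ L\bar c\mu_N+\sqrt{\chi/\bar\lambda}\Big\}
\ge\min\Big\{\bar c,\ 2e^{\bar c}(\bar cL\bar b)^{1/2}K^{-1/4}\Big\}.
\end{equation}
The order $O(1/N)+O(\sqrt{N/K})$ displayed in \cite[Corollary~2]{CL} suppresses
the factor $\bar\lambda^{-1/2}$, which must grow with $N$.
\end{remark}

\subsection{Auxiliary results}

The letters $c$ and $C$ denote positive constants that may change between
occurrences. They are universal unless a dependence is stated. Besides the
inequalities of Hoeffding and Bernstein, we use three published results.
\begin{itemize}
\item[(F1)] \cite{Bro} The concave functions on $[0,1]$ that are bounded by $G$
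and $G$-Lipschitz can be covered by $\exp(C\sqrt{G/\eta})$ uniform balls of radius
$\eta$.
\item[(F2)] \cite[Theorem~8.1.6]{Ver} Let $(X_s)$ be a separable process on a
pseudometric space with distance $d$, diameter $d_0$ and covering numbers
$\mathcal N(\eta)$. Suppose that $\E e^{a(X_s-X_{s'})}\le e^{a^2d(s,s')^2}$ for all
$a\in\mathbb R$. Then, for $x>0$, with probability at least $1-2e^{-x}$,
\[
\sup_{s,s'}|X_s-X_{s'}|\le
C\int_0^{d_0}\sqrt{\log\mathcal N(\eta)}\,d\eta+Cd_0\sqrt x .
\]
\item[(F3)] \cite{BH} For probability measures $P,Q$ and any event $E$,
$P(E)+Q(E^c)\ge\frac12e^{-{\rm KL}(P,Q)}$.
\end{itemize}

\section{Statistical error of the MLE}\label{sec:mle}

We first bound $\|\hat f-f^*\|_D$ for any questionnaire. We then prove a stability
lemma for concave estimates, and combine the two results to bound the Kolmogorov
error.

\subsection{Error bounds under arbitrary questionnaires}

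This subsection follows the usual entropy method for concave regression
\cite{GS15,Cha}. A geometric subdivision near the boundary is also used in
\cite{GS13}.

\begin{lemma}\label{lem:ent}
For each $\eta>0$, the set $\F$ can be covered by $\exp(C\sqrt{A/\eta})$ uniform
balls of radius $\eta$.
\end{lemma}

\begin{proof}
Let $n=\lceil\Lambda\rceil$ and $r=\lfloor\bar c/\eta\rfloor$, and let
$x_0<\dots<x_n$ be the logarithmic grid of size $n$. Label $f\in\F$ by the
nondecreasing sequence $l_i=\lfloor f(x_i)/\eta\rfloor$. The number of labels is
at most
\[
\binom{r+n}{n}=\sum_k\binom rk\binom nk\le\sum_k\frac{(rn)^k}{k!^2}
\le e^{2\sqrt{rn}} .
\]
Fix a label, and consider $f-l_{i-1}\eta$ on the cell $[x_{i-1},x_i]$, rescaled to
$[0,1]$. On the first cell (F1) applies with $G=2\bar c$. If $i\ge2$ and
$l_i=l_{i-1}$, one ball suffices. Suppose that $i\ge2$ and $l_i>l_{i-1}$. The slope
of $f$ on the cell is at most its average slope on the previous cell, and the ratio
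of the two lengths is at most $e$. So (F1) applies with $G=3(l_i-l_{i-2})\eta$.
Since $\sum_{i\ge2}\sqrt{l_i-l_{i-2}}\le\sqrt{2rn}$, multiplying the covering
numbers proves the lemma.
\end{proof}

\begin{theorem}\label{thm:all}
For any questionnaire, let $\mu_D=\max_j(\tau(y_j)-\tau(y_{j-1}))$ and
\[
r_D:=\min\Big\{\sqrt{\frac{R_D}{\omega_D^2K}},\
\frac{A^{1/5}}{(\omega_D^2K)^{2/5}}\Big\}+\sqrt{\frac{t}{\omega_D^2K}} .
\]
With probability at least $1-\delta/2$,
\[
\|\hat f-f^*\|_D\le Cr_D\qquad\text{and}\qquad
\|\hat f-f^*\|_\infty\le\min\big\{\bar c,\ 2\bar c\mu_D+Cr_D\bar\lambda^{-1/2}\big\}.
\]
\end{theorem}

\begin{proof}
Let $V_r=\{f-f^*:f\in\F,\ \|f-f^*\|_D\le r\}$. We have
$\|v\|_D\le2\|v\|_\infty$. By Lemma~\ref{lem:ent} and the volume bound in dimension
$R_D$, the $\eta$-entropy of $V_r$ in $\|\cdot\|_D$ is at most
$C\min\{\sqrt{A/\eta},\,R_D\log(1+2r/\eta)\}$. By \eqref{eq:subg} and (F2), with
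probability at least $1-\delta/2$,
\[
\sup_{v\in V_r}X(v)\le
C\sqrt K\Big(\min\{A^{1/4}r^{3/4},\,r\sqrt{R_D}\}+r\sqrt t\Big).
\]
Take $r$ to be a large universal multiple of $r_D$, so that the right side is less
than $\omega_DKr^2$. Choosing $f=f^*$ in \eqref{eq:foc} gives
$X(\hat d)\ge\omega_DK\|\hat d\|_D^2$. If $\|\hat d\|_D>r$, then
$v=r\hat d/\|\hat d\|_D$ lies in $V_r$ by convexity and satisfies
$X(v)>\omega_DKr^2$, a contradiction. This proves the first bound.

For the second, note that $\max_j|\hat d_j|\le\bar\lambda^{-1/2}\|\hat d\|_D$, and
that $f^*$ is within $2\bar c\mu_D$ of its linear interpolant by \eqref{eq:tau}.
Both $\hat f$ and $f^*$ take values in $[0,\bar c]$.
\end{proof}

Since $\mu_D\le L\mu_N$ and $\omega_D\ge\omega$, Remark~\ref{rem:old} shows that
Theorem~\ref{thm:all} implies \eqref{eq:old} up to a universal constant. It still
contains the factor $\bar\lambda^{-1/2}\ge\sqrt{N/2}$, which we remove next.

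\subsection{Uniform stability of concave estimates}

Let $\varrho\ge1$, and consider a grid $0=y_0<\dots<y_N=\bar b$ with
\begin{equation}\label{eq:grid}
\frac{\Lambda}{\varrho N}\le\tau(y_j)-\tau(y_{j-1})\le\frac{\varrho\Lambda}{N},
\qquad j=1,\dots,N .
\end{equation}
The proof below tests an optimality condition with piecewise linear perturbations
fitted to the kinks of the estimate. That idea is due to \cite{DFJ}. We use windows
whose widths depend on the curvature of $u^*$, like the local modulus of
\cite{SJSG}. The logarithm disappears because the total curvature is bounded, so
that only a few windows can be narrow.

\begin{lemma}\label{lem:stab}
Assume \eqref{eq:grid} and $\varrho K\ge\Lambda^3t$. Fix $u^*\in\U_c$, and let
$\xi\in\mathbb R^{N-1}$ be a random vector with
$\E\exp(v^\top\xi)\le\exp(\varrho N\|v\|_2^2/K)$ for all $v$. There is an event of
probability at least $1-\delta/3$ on which the following holds. Let
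$\gamma\in[0,\bar c]$, $g\in\gamma\U_N$ and $h=g-\gamma u^*$. Suppose that, for
some $w_j\in[1/\varrho,\varrho]$ and $o_j\in[-\beta,\beta]$,
\begin{equation}\label{eq:vi}
\sum_{j=1}^{N-1}(w_jh_j+o_j-\xi_j)(f_j-g_j)\ge0
\qquad\text{for all }f\in\gamma\U_N .
\end{equation}
Then $\|h\|_\infty\le C_\varrho(\beta+\epsilon)$, where
$\epsilon:=A/N+(At/K)^{1/3}$.
\end{lemma}

The quantities $\gamma,g,w_j,o_j$ and $\beta$ may depend on $\xi$ in any way.

\begin{proof}
Constants in this proof depend only on $\varrho$. If $N<2\Lambda$, then
$\|h\|_\infty\le\bar c\le2\epsilon$. So assume that $\mu:=\Lambda/N\le1/2$. We
regard all functions as functions of $z=1+Ly$. A concave piecewise linear function
with end values $0$ and $\gamma$ then lies in $\gamma\U_N$ exactly when its first
slope is at most $\gamma$ and its last slope is nonnegative. By \eqref{eq:grid},
\begin{equation}\label{eq:gaps}
c\mu z_j\le z_j-z_{j-1}\le C\mu z_{j-1}.
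\end{equation}
Intervals below are intervals of indices in $\{0,\dots,N\}$. We set
$\xi_0=\xi_N=0$ and $\xi(I)=\sum_{j\in I}\xi_j$. There are four steps: we choose
the windows, control the noise on them, and bound the negative and then the
positive part of $h$.

\step1 Let $s_j=(u^*_j-u^*_{j-1})/(z_j-z_{j-1})$. Put the mass
$\nu_j=\bar cz_j(s_j-s_{j+1})\ge0$ at each interior index $j$. Summation by parts
gives
\[
\sum_j\nu_j=\bar c\,(1+s_1-z_Ns_N)\le2\bar c .
\]
Let $I(i,m)=\{j:|j-i|\le m\}$, and let $\bar m$ be the largest power of two not
exceeding $1/(2\mu)$. Note that $1\le\bar m\le N/2$. Define $m_i$ as the largest
power of two $m\le\bar m$ with
\begin{equation}\label{eq:mi}
m\mu\,\nu(I(i,m))\le2\epsilon .
\end{equation}
The value $m=1$ qualifies, because $\epsilon\ge\bar c\mu$.

On the window $[a,b]=I(i,m_i)$ we have
$\log(z_b/z_a)\le2\varrho m_i\mu\le\varrho$. At the grid points of this window,
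$\gamma u^*$ exceeds its chord by at most
\[
\gamma(z_b-z_a)(s_{a+1}-s_b)\le(z_b/z_a-1)\,\nu([a,b])\le C_1\epsilon .
\]
Subtracting this chord from $g$ gives a concave function $\varphi$, depending on
$i$, with
\begin{equation}\label{eq:near}
h_j\le\varphi_j\le h_j+C_1\epsilon,\qquad j\in I(i,m_i).
\end{equation}

\step2 We show that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:noise}
|\xi(I)|\le C_2\,\epsilon\max\{|I|,m_i\}
\quad\text{for every $i$ and every interval $I\ni i$.}
\end{equation}
For a power of two $m$, call the pair $(m,k)$ \emph{active} if $m_i\le m$ for some
$i\in[km,(k+1)m)$. Let $n_m$ be the number of active pairs with first entry $m$,
and put $x_m=\epsilon^2mK/N$.

Suppose that $m<\bar m$ and that $(m,k)$ is active through $i$. Then
\eqref{eq:mi} fails for $2m$, so $\nu([(k-2)m,(k+3)m))>\epsilon/(m\mu)$. Each index
lies in at most five such intervals. Therefore
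\[
n_m\le\frac{10\bar cm\mu}{\epsilon}=\frac{10Ax_m}{K\epsilon^3}\le\frac{10x_m}{t}.
\]
If instead $m\ge\bar m$, then $m\ge N/(4\Lambda)$. Hence $n_m\le5\Lambda$ and
\[
x_m\ge\frac{\epsilon^2K}{4\Lambda}\ge\frac t4\Big(\frac K{\Lambda t}\Big)^{1/3}
\ge ct\Lambda^{2/3}.
\]
In both cases, $n_m\ge1$ implies $x_m\ge ct$ and $n_m\le C(x_m/t)^2$.

For each active pair, apply (F2) to the partial sums of $\xi$ on
$[(k-1)m,(k+2)m)$. The distance is $(\varrho N|j-j'|/K)^{1/2}$, so the diameter and
the entropy integral are at most $C\sqrt{mN/K}$. Take $x=C_0x_m$. Outside an event
of probability $2e^{-C_0x_m}$, every subinterval $I$ satisfies
\begin{equation}\label{eq:block}
|\xi(I)|\le C\sqrt{mN/K}\,\big(1+\sqrt{C_0x_m}\big)\le C\sqrt{C_0}\,\epsilon m .
\end{equation}
The numbers $x_m/t$ double with $m$, and $t\ge1$. So, for $C_0$ large enough, the
total failure probability is at most
\[
Ce^{-t}\sum_{m:\,n_m\ge1}(x_m/t)^2e^{1-C_0x_m/t}\le\delta/3 .
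\]
Given $I\ni i$, let $m$ be the least power of two with $m\ge\max\{|I|,m_i\}$, and
let $k=\lfloor i/m\rfloor$. The pair $(m,k)$ is active and
$I\subset[(k-1)m,(k+2)m)$. Thus \eqref{eq:block} gives \eqref{eq:noise}.

From now on we assume \eqref{eq:noise}. Let $H_+=\max_jh_j$ and $H_-=-\min_jh_j$.
Both are nonnegative, since $h_0=h_N=0$. A \emph{kink} is an interior index at
which the slope of $g$ strictly decreases.

\step3 We prove that
\begin{equation}\label{eq:neg}
H_-\le C_3(H_++\beta+\epsilon).
\end{equation}
We may assume that $H_->2C_1\epsilon$. Choose $i$ with $h_i=-H_-$. By concavity,
$\varphi_j\le\varphi_i$ holds for all $j\le i$ in $I(i,m_i)$ or for all $j\ge i$ in
$I(i,m_i)$. Denote that half of the window by $[a,b]$. By \eqref{eq:near},
$h_j\le-H_-/2$ on $[a,b]$. In particular $[a,b]$ contains neither $0$ nor $N$, so
$b-a=m_i$.

Let $a'$ be the largest kink smaller than $a$, or $0$ if there is none. Let $b'$ be
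the smallest kink larger than $b$, or $N$ if there is none. Let $\Delta$ equal $1$
on $[a,b]$, vanish outside $(a',b')$, and be affine in $z$ on the two ramps
$[a',a]$ and $[b,b']$. On each ramp $g$ is affine, so $h$ is convex. Consequently,
\begin{equation}\label{eq:trap}
h_j\le H_+-\tfrac12H_-\Delta_j,\qquad j\in[a',b'].
\end{equation}

We claim that $g+s\Delta\in\gamma\U_N$ for small $s>0$. It is concave, because the
slope of $\Delta$ increases only at kinks. Its first slope differs from that of $g$
only if $a'=0$. In that case the first slope of $g$ is $g_a/(z_a-z_0)<\gamma$,
since $g_a<\gamma u_a^*$. Its last slope differs from that of $g$ only if $b'=N$.
In that case the last slope of $g$ is $(\gamma-g_b)/(z_N-z_b)>0$, since
$g_b<\gamma u_b^*$. This proves the claim.

Next we check that
\begin{equation}\label{eq:l1l2}
\sum_j\Delta_j\le C\,\#\{j:\Delta_j\ge1/2\}\le4C\sum_j\Delta_j^2 .
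\end{equation}
It suffices to treat each ramp, using \eqref{eq:gaps}. Let $\ell$ be the length of
the ramp in $z$. On the left ramp $\Delta_j\le z_j/z_a$, so the sum is at most
$C\ell/(\mu z_a)$. Its half adjacent to $z_a$ contains at least $c\ell/(\mu z_a)$
grid points. On the right ramp, let $\bar z$ be the midpoint. There are at most
$C\ell/(\mu\bar z)$ grid points in $(\bar z,z_{b'})$ and at least
$c\ell/(\mu\bar z)$ in $[z_b,\bar z]$. This proves \eqref{eq:l1l2}.

For $0<s<1$, the set $\{j:\Delta_j>s\}$ is an interval that contains $i$ and has
more than $m_i$ elements. Integrating \eqref{eq:noise} over $s$ gives
$|\sum_j\xi_j\Delta_j|\le C_2\epsilon\sum_j\Delta_j$. Now \eqref{eq:vi} and
\eqref{eq:trap} yield
\[
0\le(\varrho H_++\beta+C_2\epsilon)\sum_j\Delta_j
-\frac{H_-}{2\varrho}\sum_j\Delta_j^2 .
\]
Together with \eqref{eq:l1l2}, this proves \eqref{eq:neg}.

\step4 We prove that $H_+\le C(\beta+\epsilon)$. We may assume that
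$H_+>\max\{\beta+\epsilon,\,4C_1\epsilon\}$, so that $H_-\le2C_3H_+$. Let $i$ be
the smallest index with $h_i=H_+$. The discrete slope of $h$ strictly decreases at
$i$. Since $g=h+\gamma u^*$, the index $i$ is a kink.

As $m_i\le N/2$, one of $i\pm m_i$ lies in $[0,N]$. Call it $i'$. For $j$ between
$i$ and $i'$, put
\[
\alpha_j=\frac{z_j-z_i}{z_{i'}-z_i},\qquad
\Delta_j=\max\{1-\alpha_j/\theta,\,0\},\qquad \theta=\frac1{2+4C_3},
\]
and put $\Delta_j=0$ elsewhere. By \eqref{eq:near} and the concavity of $\varphi$,
wherever $\Delta_j>0$ we have
\[
h_j\ge(1-\alpha_j)H_+-\alpha_jH_--C_1\epsilon\ge H_+/2-C_1\epsilon\ge H_+/4 .
\]
The linear interpolant of $\Delta$ is nonnegative, vanishes at both endpoints, and
is convex on each side of the kink $i$. So $g-s\Delta$ is concave for small $s>0$.
Its first slope is at most that of $g$, and its last slope is at least that of $g$.
Hence $g-s\Delta\in\gamma\U_N$.

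The gaps $z_j-z_{j-1}$ within the window are comparable, so
$\alpha_j\le C|j-i|/m_i$ and $\sum_j\Delta_j\ge cm_i$. The sets $\{j:\Delta_j>s\}$,
$0<s<1$, are intervals that contain $i$ and have at most $m_i$ elements. Thus
\eqref{eq:vi} and \eqref{eq:noise} give
\[
\Big(\frac{H_+}{4\varrho}-\beta\Big)\sum_j\Delta_j\le\sum_j\xi_j\Delta_j
\le C_2\epsilon m_i\le C\epsilon\sum_j\Delta_j .
\]
So $H_+\le C(\beta+\epsilon)$, and \eqref{eq:neg} gives the same bound for $H_-$.
Finally, by \eqref{eq:tau}, $\gamma u^*$ is within
$2\varrho\bar c\mu\le2\varrho\epsilon$ of its linear interpolant.
\end{proof}

\subsection{Kolmogorov error under regular questionnaires}

\begin{definition}
Let $\Gamma_{ij}=K^{-1}\sum_k|p_i^kp_j^k|$. A questionnaire is
\emph{$\varrho$-regular} if \eqref{eq:grid} holds, $\omega_D\ge1/\varrho$,
$\Gamma_{jj}\ge1/(\varrho N)$ for $0<j<N$, and $\|v\|_D^2\le\varrho\|v\|_2^2/N$
whenever $v_0=v_N=0$. Its \emph{coupling constant} $\kappa_D$ is the least
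$\kappa\in[0,\infty]$ such that
\[
|v_N|+N\max_{0<j<N}\sum_{i\ne j}\Gamma_{ij}|v_i|\le\kappa\|v\|_D
\qquad\text{whenever }v_0=0 .
\]
\end{definition}

Unlike $\bar\lambda^{-1/2}$, the coupling constant can stay bounded as
$N\to\infty$.

\begin{theorem}\label{thm:mle}
For a $\varrho$-regular questionnaire with $\varrho K\ge\Lambda^3t$, with
probability at least $1-\delta$,
\[
\|\hat f-f^*\|_\infty\le
C_\varrho\Big[\frac AN+\Big(\frac{At}K\Big)^{1/3}+\kappa_Dr_D\Big].
\]
\end{theorem}

\begin{proof}
Let $h=\hat f-\hat\gamma u^*$, so that $\hat d=h+\hat d_Nu^*$. Restrict
\eqref{eq:foc} to $f\in\hat\gamma\U_N$ and multiply by $N/K$. This gives
\eqref{eq:vi} with $g=\hat f$, $\gamma=\hat\gamma$ and
\begin{gather*}
w_j=\frac NK\sum_k\omega_k(p^k_j)^2,\qquad
\xi_j=\frac NK\sum_k\zeta_kp_j^k,\\
o_j=w_j\hat d_Nu_j^*+\frac NK\sum_k\sum_{i\ne j}\omega_kp^k_jp^k_i\hat d_i .
\end{gather*}
Regularity gives $N\Gamma_{jj}\in[1/\varrho,\varrho]$. Hence
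$w_j\in[\varrho^{-2},\varrho]$ and $|o_j|\le\varrho\kappa_D\|\hat d\|_D$. If
$v_0=v_N=0$, then $v^\top\xi=X(Nv/K)$, so \eqref{eq:subg} gives the moment
condition on $\xi$. Apply Lemma~\ref{lem:stab} with $\varrho^2$ in place of
$\varrho$. Since $|\hat d_N|\le\kappa_D\|\hat d\|_D$, the result follows from the
bound $\|\hat d\|_D\le Cr_D$ of Theorem~\ref{thm:all}.
\end{proof}

We apply the theorem to two questionnaires on the logarithmic grid.

The \emph{standard-gamble questionnaire} offers each interior $y_j$ for sure
against the lottery that pays $\bar b$ with probability $q$ and $0$ otherwise. All
pairs $(j,q)$ with $q\in\{1/3,2/3\}$ occur equally often.

The \emph{banded questionnaire} for a budget $K\ge3A$ uses $M=\lceil A\rceil+1$,
$m=\lfloor\sqrt{K/M}\rfloor$ and $N=(M-1)m+1$. Split the interior breakpoints into
consecutive blocks $1,\dots,M-1$ of size $m$. Let block $0$ consist of $m$ copies
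of $0$, and block $M$ of $m$ copies of $\bar b$. For $l=1,\dots,M$, compare each
sure outcome in block $l$ once with each sure outcome in block $l-1$. Comparison
graphs with such locality are studied, for ranking, in \cite{YC}.

\begin{corollary}\label{cor}
Let $K\ge\Lambda^3t$. Each of the following holds with probability at least
$1-\delta$.
\begin{itemize}
\item[(a)] For the standard-gamble questionnaire,
$\|\hat f-f^*\|_\infty\le C_{\bar c}\,[\Lambda/N+(\Lambda t/K)^{1/3}]$.
\item[(b)] For the banded questionnaire,
\[
\|\hat f-f^*\|_\infty\le
C\big[(At/K)^{1/3}+A^{6/5}K^{-2/5}+A\sqrt{t/K}\big].
\]
In particular, $\|\hat f-f^*\|_\infty\le C(At/K)^{1/3}$ if $K\ge A^{13}t$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) For $v_0=0$ we have
\[
\|v\|_D^2=\frac1{N-1}\sum_{j=1}^{N-1}\Big(v_j-\frac{v_N}2\Big)^2+\frac{v_N^2}{36}.
\]
For interior $j$ we have $\Gamma_{jj}=1/(N-1)$ and $N\Gamma_{jN}\le1$, and
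$\Gamma_{ij}=0$ for interior $i\ne j$. So the questionnaire is regular with
$\varrho=1/\psi'(\bar c)$, and $\kappa_D\le12$. Since
$r_D\le C_{\bar c}(\Lambda t/K)^{1/3}$, Theorem~\ref{thm:mle} gives the claim.

(b) The number of queries is $K'=Mm^2\in[K/4,K]$, and $N\le Mm\le2N$. Compared
indices differ by at most $2m$. By \eqref{eq:tau},
$|\langle p^k,f\rangle|\le4mA/N\le4$ for all $f\in\F$. Each interior point occurs
in $2m$ queries. Hence $\Gamma_{jj}=2/(Mm)\ge1/N$, and
$\|v\|_D^2\le4\|v\|_2^2/N$ when $v_0=v_N=0$. The questionnaire is therefore
$60$-regular.

Let $v_0=0$. Denote by $\rho_l$ the root mean square of $v$ on block $l$, and by
$e_l$ the root mean square of $v_i-v_j$ over the pairs from blocks $l$ and $l-1$.
Then $\rho_0=0$, $\rho_l\le\rho_{l-1}+e_l$ and $\|v\|_D^2=M^{-1}\sum_le_l^2$. By
the Cauchy--Schwarz inequality, $\rho_l\le M\|v\|_D$. We have $|v_N|=\rho_M$, and
$N\sum_{i\ne j}\Gamma_{ij}|v_i|\le\rho_{l-1}+\rho_{l+1}$ for $j$ in block $l$. Thus
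$\kappa_D\le3M\le9A$. Since $A/N\le1/m\le C\sqrt{A/K}$, Theorem~\ref{thm:mle} gives
the displayed bound. Its second term is at most its first when $K\ge A^{13}$, and
its third term is at most its first when $K\ge A^4t$.
\end{proof}

\section{The minimax rate of preference elicitation}\label{sec:minimax}

Let $\mathcal R(K,\delta)$ be the infimum of all $r$ for which some questionnaire
with at most $K$ queries and some estimator $\tilde f$ satisfy
\[
\Prob\big[\|\tilde f-f^*\|_\infty>r\big]\le\delta
\qquad\text{for all }u^*\in\U_c,\ \sigma^*\ge1/\bar c .
\]

\subsection{A lower bound for all questionnaires}

The first construction below replaces a kink by a chord, as in \cite{SJSG}. We
spread the possible kinks over a logarithmic scale and allow arbitrary lotteries.

\begin{theorem}\label{thm:low}
For every $K\ge1$,
$\mathcal R(K,\delta)\ge c\min\{\bar c,\ (At/K)^{1/3}+\bar c\sqrt{t/K}\}$.
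\end{theorem}

\begin{proof}
Fix a questionnaire. Suppose that the response laws of $f_0,f_1\in\F$ have
Kullback--Leibler divergence at most $t/4$. Since $\frac12e^{-t/4}>2\delta$, (F3)
shows that no estimator achieves a radius $r<\|f_0-f_1\|_\infty/2$. We construct
two such pairs. By Taylor's formula, the divergence between Bernoulli laws with
logits $x$ and $x'$ is $\frac12\psi'(\tilde x)(x-x')^2$ for some $\tilde x$ between
them.

\step1 Put $\ell=\log(L\bar b)\ge\Lambda/2$ and
\[
\eta_0=\min\Big\{\frac12,\Big(\frac{\ell t}{K\bar c^2}\Big)^{1/3}\Big\},\qquad
n=\Big\lceil\frac{\ell}{2\eta_0}\Big\rceil,\qquad
\eta=\frac{\ell}{2n}\in[\eta_0/2,\eta_0].
\]
For $i=1,\dots,n$, let $a_i=e^{(2i-1)\eta}/L$ and $I_i=(a_ie^{-\eta},a_ie^{\eta})$.
These intervals are disjoint and lie in $(1/L,\bar b)$. Let
$u^{(i)}(y)=\min\{y/a_i,1\}$, and obtain $v^{(i)}$ from $u^{(i)}$ by taking its
chord on $I_i$. Both functions belong to $\U_c$. They differ only on $I_i$, and
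their largest difference, attained at $a_i$, is $\tanh(\eta/2)\in[\eta/3,\eta/2]$.

Let $\pi_{ki}=\Prob[W_k\in I_i]+\Prob[Y_k\in I_i]$, so that
$\sum_i\pi_{ki}^2\le4$. The divergence between the laws for $\bar cu^{(i)}$ and
$\bar cv^{(i)}$ is at most $\bar c^2\eta^2\sum_k\pi_{ki}^2/32$. For some $i$ it is
therefore at most
\[
\frac{K\bar c^2\eta^2}{8n}=\frac{K\bar c^2\eta^3}{4\ell}\le\frac t4 .
\]
This gives
$\mathcal R(K,\delta)\ge\bar c\eta_0/12\ge c\min\{\bar c,(At/K)^{1/3}\}$.

\step2 Let $f_0(y)=\bar cy/\bar b$ and $f_1=(1-\eta)f_0$, where now
$\eta=\frac13\min\{1,\sqrt{t/K}\}$. A query with logit $x$ under $f_0$ contributes
at most $\frac12\eta^2x^2e^{-|x|/2}\le2\eta^2$ to the divergence. The total is less
than $t/4$, so $\mathcal R(K,\delta)\ge\bar c\eta/2$. The two steps together prove
the theorem.
\end{proof}

\subsection{A matching upper bound}

To cover budgets below $A^{13}t$, we first estimate $f^*$ at a set of anchors and
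then compare each outcome with a nearby anchor. Only the estimation proceeds in
stages. All queries are fixed in advance. The anchor queries use evenly spread
offsets, a form of the dithering used in one-bit sensing (see, e.g., \cite{KSW}).

\begin{theorem}\label{thm:main}
If $K\ge\Lambda^3t$, then
\[
c\Big[\Big(\frac{\bar c\Lambda t}{K}\Big)^{1/3}+\bar c\sqrt{\frac tK}\Big]
\le\mathcal R(K,\delta)\le
C\Big[\Big(\frac{\bar c\Lambda t}{K}\Big)^{1/3}+\bar c\sqrt{\frac tK}\Big].
\]
If $K\ge(\bar c\Lambda)^{13}t$, the upper bound is attained by the MLE on the
banded questionnaire.
\end{theorem}

\begin{proof}
The bracket is at most $2\bar c$, so the lower bound follows from
Theorem~\ref{thm:low}. The last assertion is Corollary~\ref{cor}(b). We prove the
upper bound in four steps: a reduction, followed by the estimation of the scale, of
the anchor values, and of the whole function. Each of the last three steps uses at
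most $K/3$ queries and fails with probability at most $\delta/3$.

\step1 Put $T=K/t\ge\Lambda^3$. The zero estimator has error at most $\bar c$, so
we may assume that $T$ exceeds a large universal constant. The two terms in the
bracket are equal when $\bar c=\bar c_0:=\Lambda^{1/2}T^{1/4}$.

It suffices to treat $\bar c\le\bar c_0$. Indeed, if $\bar c>\bar c_0$, take the
questionnaire designed for $\bar c_0$ and modify every lottery: play it with
probability $\bar c_0/\bar c$, and pay $0$ otherwise. The answers have the law that
the unmodified questionnaire has under $(\bar c_0/\bar c)f^*$. Estimate this
function and multiply by $\bar c/\bar c_0$. The error is at most $C\bar c/\sqrt T$.

For $\bar c\le\bar c_0$, put $\epsilon=(A/T)^{1/3}$. Then
\begin{equation}\label{eq:range}
\bar c/\sqrt T\le\epsilon,\qquad A\le T^{3/4},\qquad \epsilon\le T^{-1/12}.
\end{equation}

\step2 Offer $\lfloor K/3\rfloor$ times the lottery that pays $\bar b$ with
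probability $1/\bar c$ and $0$ otherwise, against the sure outcome $0$. The logit
is $\gamma^*/\bar c\in[0,1]$. Clip the observed frequency to $[\psi(0),\psi(1)]$
and apply $\bar c\,\psi^{-1}$ to obtain $\tilde\gamma\in[0,\bar c]$. By Hoeffding's
inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:gam}
|\tilde\gamma-\gamma^*|\le C\bar c/\sqrt T\le C\epsilon .
\end{equation}

\step3 Let $n=\lceil\Lambda\rceil$ and $J=\lceil\log_2\bar c\rceil+1\le C\log T$.
For $0\le l<J$, let $\mathbb G_l$ be the logarithmic grid of size $n2^l\le4A$. The
\emph{anchors} are the points of $\mathbb G_{J-1}$. The level of an anchor $y\ne0$
is the least $l$ with $y\in\mathbb G_l$. Its parent $y'$ is $0$ if $l=0$, and its
left neighbor in $\mathbb G_l$ otherwise. In the latter case
$y'\in\mathbb G_{l-1}$. By \eqref{eq:tau},
\[
v:=f^*(y)-f^*(y')\in[0,\gamma^*Q_l],\qquad Q_l:=\min\{1,2^{1-l}\}.
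\]

For each anchor $y$ of level $l$ we ask $K_l=\lfloor K/(3Jn2^l)\rfloor$ queries,
one for each $q\in\{iQ_l/K_l:1\le i\le K_l\}$. The first lottery pays $y$ or $0$
with equal probabilities. The second pays $y'$ with probability $1/2$, $\bar b$
with probability $q/2$, and $0$ otherwise. The logit is $(v-q\gamma^*)/2$. Let $B$
count the choices of the first lottery. Its mean is $S(v,\gamma^*)$ and its
variance is $V$, where
\[
S(x,\gamma):=\sum_q\psi\Big(\frac{x-q\gamma}2\Big),\qquad
V:=\sum_q\psi'\Big(\frac{v-q\gamma^*}2\Big).
\]

Put $n_*=K/(JA)=t/(J\epsilon^3)$, which is large by \eqref{eq:range}. Then
$K_l\ge n_*\bar c2^{-l}/12\ge n_*/24$. The $K_l$ logits form an arithmetic
progression with step $\gamma^*Q_l/(2K_l)\le12/n_*$, and one of them is within a
step of $0$. So at least $cn_*$ of them lie in $[-1,1]$, and $V\ge cn_*$.

Let $\eta=\epsilon/J\le1$. Since $|(\log\psi')'|\le1$, we have
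$|S(v\pm\eta,\gamma^*)-S(v,\gamma^*)|\ge\eta V/4$. By Bernstein's inequality,
\begin{equation}\label{eq:sand}
S(v-\eta,\gamma^*)<B<S(v+\eta,\gamma^*)
\end{equation}
except with probability
\[
2\exp(-c\eta^2V)\le2\exp\Big(-\frac{ct}{J^3\epsilon}\Big)
\le2\exp\Big(-\frac{ctT^{1/12}}{\log^3T}\Big).
\]
There are at most $4T$ nonzero anchors, and $T$ is large. Hence \eqref{eq:sand}
holds for all of them with probability at least $1-\delta/3$.

Define $\tilde v$ by $S(\tilde v,\tilde\gamma)=B$, with $\tilde v=0$ if there is no
solution. Since $\psi$ is increasing and $q\le Q_l$, \eqref{eq:sand} implies that
the solution exists and that
$|\tilde v-v|\le\eta+Q_l|\tilde\gamma-\gamma^*|$. Set $\tilde f(0)=0$ and,
recursively, $\tilde f(y)=\tilde f(y')+\tilde v$. A chain of parents meets each
level at most once, and $\sum_lQ_l\le3$. So, for every anchor $y$,
\begin{equation}\label{eq:anch}
|\tilde f(y)-f^*(y)|\le J\eta+3|\tilde\gamma-\gamma^*|\le C\epsilon .
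\end{equation}

\step4 Let $y_0,\dots,y_N$ be the logarithmic grid of size $N=\lfloor K/3\rfloor$,
and let $\U_N$ refer to this grid. Compare each interior $y_j$ once with the
largest anchor $a_j\le y_j$, and let $B_j$ be the answer. Consecutive anchors are
at most $1/\bar c$ apart in $\tau$. By \eqref{eq:tau}, the logit
$x_j=f^*(y_j)-f^*(a_j)$ lies in $[0,2]$.

Let $\bar\psi$ be the continuous function that equals $\psi$ on $[0,2]$ and has
slope $1/4$ elsewhere, and let $\bar\Psi$ be a primitive of $\bar\psi$. The
estimator $g$ is a solution of the convex program
\[
\min_{g\in\tilde\gamma\U_N}\ \sum_{j=1}^{N-1}
\big[\bar\Psi\big(g_j-\tilde f(a_j)\big)-B_jg_j\big].
\]
Put $h=g-\tilde\gamma u^*$ and $\xi_j=B_j-\psi(x_j)$. The difference quotients of
$\bar\psi$ lie in $[1/10,1/4]$. So the $j$th partial derivative of the objective at
$g$ is $w_jh_j+o_j-\xi_j$, with $w_j\in[1/10,1/4]$ and
\[
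o_j=w_j\big[(\tilde\gamma-\gamma^*)u_j^*+f^*(a_j)-\tilde f(a_j)\big].
\]
Thus \eqref{eq:vi} holds, and $|o_j|\le C\epsilon$ by \eqref{eq:gam} and
\eqref{eq:anch}. The $\xi_j$ are independent, so
$\E\exp(v^\top\xi)\le\exp(\|v\|_2^2/8)$ for every vector $v$. Lemma~\ref{lem:stab}
applies with $\varrho=10$. Since $A/N\le4\epsilon$, it gives
$\|h\|_\infty\le C\epsilon$. By \eqref{eq:gam}, $\|g-f^*\|_\infty\le C\epsilon$.
\end{proof}

\subsection{Interpretation and implications for questionnaire design}

\noindent\textbf{The roles of $L$ and $\bar c$.}
The optimal error depends on $L$ only through $\log^{1/3}(1+L\bar b)$, so a very
conservative Lipschitz modulus costs little. The modulus cannot be dropped: for
fixed $K$, the bound in Theorem~\ref{thm:low} becomes $c\bar c$ as $L\to\infty$.
The factor $e^{\bar c}$ in \eqref{eq:oldlow} is avoided by comparing nearby
outcomes. The cube-root term is the cost of resolving a kink at an unknown
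location. The square-root term is the cost of learning the scale, and it dominates
exactly when $K\le\bar c^4t/\Lambda^2$.

\medskip
\noindent\textbf{The number of breakpoints.}
The consistency result of \cite{CL} assumes $N=o(K)$. Corollary~\ref{cor}(a) shows
that the MLE does not need this condition. It converges at the rate $K^{-1/3}$ even
when $N=K/2+1$, so that each interior outcome appears only twice. The shape
constraints alone control the complexity.

\medskip
\noindent\textbf{The normalized utility.}
If $\|\hat f-f^*\|_\infty\le r<\gamma^*$, then $|\hat\gamma-\gamma^*|\le r$ and
$\hat\gamma>0$. The identity
$\gamma^*(\hat u-u^*)=\hat f-f^*+(\gamma^*-\hat\gamma)\hat u$ then gives
$\|\hat u-u^*\|_\infty\le2\sigma^*r$. The upper bounds therefore also control $u^*$
and $1/\sigma^*$ separately.

\section{Conclusion}\label{sec:end}

We have determined the minimax Kolmogorov error for eliciting a concave VNM utility
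from a fixed questionnaire with logit response error. The result is sharp, up to
universal constants, in the number of queries, the confidence level, the noise
bound and the Lipschitz modulus.

Some questions remain. We prove the optimality of the unmodified MLE in all
parameters only for $K\ge(\bar c\Lambda)^{13}t$, and we do not claim that this
threshold is necessary. Below it, the optimal order is attained by the two-step
estimator. The range $K<\Lambda^3t$ is not settled, and the constants have not been
optimized. Finally, the optimal questionnaires compare nearby sure outcomes. They
rely on the logit model remaining valid when one alternative dominates the other,
and it would be useful to know the minimax rate when such queries are excluded.

\end{document}
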